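# UNBIASED INCOMPATIBILITY GRADIENTS AND THEIR SAMPLING COST IN PROBABILISTIC DEPENDENCY GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an exactly unbiased estimator of the incompatibility gradient of a probabilistic dependency graph (PDG) that needs only forward samples and their scores. The known score-function formula for this gradient contains conditionals that are NP-hard to evaluate. Its practical approximations are biased, with guarantees only at a fixed parameter. Our error bound holds for every sampling budget and is uniform over all logits and treewidths. A belief table with $K$ entries is charged only $K/\log K$ samples. We also prove a lower bound for every individual PDG, however its arcs overlap. It matches the upper bound up to a constant whenever the table sizes occupy a bounded number of dyadic ranges, and up to a logarithm in general. As a special case, the minimax rate for estimating Shannon entropy is attained with zero bias.

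## 1 INTRODUCTION

Probabilistic beliefs gathered from different sources seldom fit one joint distribution. A probabilistic dependency graph (Richardson & Halpern, 2021) records such beliefs and charges each candidate joint for departing from them. This charge is the candidate's *incompatibility*, and its minimum is the PDG's *inconsistency*. Convex programming computes the minimum at a cost exponential in treewidth (Richardson et al., 2023).

Anonymous (2027) proposes to minimize incompatibility by stochastic gradient descent over a Bayesian network (BN). The main theorem of that paper writes the gradient as $\mathbb E[l(z)\nabla_\theta\log\mu_\theta(z)]$. This yields an unbiased estimator if the statistic $l$ can be evaluated, but evaluating it requires BN inference. That paper therefore estimates the conditionals inside $l$ from samples, and shows that plug-in frequencies give bias $O(1/N)$ with $N$ samples. The constant depends on the parameter and is not controlled near the boundary of the simplex.

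We remove both the inference and the bias, and we determine what this costs. Theorem 1 gives an unbiased estimator with $N$ forward samples in expectation. Its root-mean-square error in each logit is
$$O\left(\frac{\Gamma}{\sqrt N}+\frac1N\sum_a\frac{\beta_aK_a}{\log K_a}\right).$$
Here $\beta_a$ and $K_a$ are the confidence and table size of belief $a$, and $\Gamma$ bounds the range of the incompatibility. The implied constant is absolute.

Theorem 3 supplies the lower bound. It covers adaptive algorithms that inspect the network's tables, and it holds for each PDG separately. When table sizes are comparable and $N\ge\max_aK_a/\log K_a$, it shows that allowing bias gains at most a constant factor. Finally, stochastic gradient descent with our estimator approaches stationarity at any fixed budget per step (Corollary 4).

## 2 RELATED WORK

The closest work is Anonymous (2027), whose identity is of the score-function type (Williams, 1992). Two existing approaches can remove the bias of a sampled logarithm. Inverse binomial sampling waits for an observed value to recur (Montgomery-Smith & Schürmann, 2014; van Opheusden et al., 2020). For a positive distribution on $K$ values, one such estimate already takes $K$ samples on average. Randomized multilevel methods (McLeish, 2011; Rhee & Glynn, 2015) debias smooth functions of means (Blanchet et al., 2019) and gradients of information gain (Goda et al., 2022). These analyses depend, respectively, on local smoothness and on importance-ratio moments of order above two. Both deteriorate here as probabilities approach zero. We use their antithetic correction, and prove the uniform remainder bound that it needs.

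The scale $K/\log K$ comes from entropy estimation (Valiant & Valiant, 2011). For $N\gtrsim K/\log K$, the minimax squared error is of order $K^2/(N\log K)^2+\log^2K/N$, attained by biased estimators (Wu & Yang, 2016; Jiao et al., 2015). Han et al. (2018) treat the related conditional entropy of a Markov chain. Our weights draw on harmonic-number estimators (Grassberger, 2003), Bessel-type smoothing (Orlitsky et al., 2016; Hao et al., 2018), and integration of an approximate derivative (Hao & Orlitsky, 2019). Our lower bound follows the moment-matching strategy of Wu and Yang. Its new ingredient is a pair of priors that shifts all conditional entropies in the same direction, so that overlapping arcs cannot cancel.

## 3 PRELIMINARIES

**Notation.** A set $U$ of finite variables has joint value set $\mathcal VU$. We write $|\cdot|$ for cardinality, Euclidean norm or total mass, and $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

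**Definition 1.** A PDG $\mathcal M$ on variables $\mathcal X$ has a finite nonempty set of arcs $S_a\xrightarrow{a}T_a$, with $S_a,T_a\subseteq\mathcal X$ disjoint. Each arc carries a conditional distribution $\mathbb P_a(T_a\mid S_a)$ and a confidence $\beta_a$. The incompatibility of a joint distribution $\mu$ is
$$\mathrm{Inc}_{\mathcal M}(\mu)=\mathbb E_{z\sim\mu}\,l(z),\qquad l(z)=\sum_a\beta_a\log\frac{\mu(z_{T_a}\mid z_{S_a})}{\mathbb P_a(z_{T_a}\mid z_{S_a})}.$$

Like Anonymous (2027), we assume positive beliefs and finite nonnegative confidences. Arcs with $\beta_a=0$ or $|\mathcal VT_a|=1$ contribute nothing and are dropped. Put
$$U_a=S_a\cup T_a,\qquad k_a=|\mathcal VS_a|,\qquad d_a=|\mathcal VT_a|,\qquad K_a=k_ad_a,\qquad \kappa_a=\frac{K_a}{\log K_a}.$$
The known part of $l$ is $\phi(z)=-\sum_a\beta_a\log\mathbb P_a(z_{T_a}\mid z_{S_a})$. Let the baseline $b$ be the value of $\phi$ at any fixed assignment. Our bounds involve
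$$\Gamma=\max\phi-\min\phi+\sum_a\beta_a\log d_a,\qquad \Lambda(N)=\sum_a\beta_a\min\left\{\frac{\kappa_a}N,\sqrt{\frac{\kappa_a}N}\right\}.$$
Both depend on the PDG and not on the candidate. Since $\mathrm{Inc}_{\mathcal M}(\mu)=\mathbb E_\mu\phi-\sum_a\beta_aH_\mu(T_a\mid S_a)$, incompatibility takes values in an interval of length $\Gamma$. Also $\sum_a\beta_a\le\Gamma/\log2$.

**Candidate distributions.** A candidate $\mu_\theta$ is a positive distribution, differentiable in $\theta$, on variables $\mathcal Z\supseteq\mathcal X$. Its score is $\sigma(z)=\nabla_\theta\log\mu_\theta(z)$. In a *logit-parameterized BN*, each row of each conditional table is the softmax of its own parameters. Theorem 1 of Anonymous (2027), together with $\mathbb E\sigma=0$, states that
$$\nabla_\theta\mathrm{Inc}_{\mathcal M}(\mu_\theta)=\mathbb E_{z\sim\mu_\theta}[(l(z)-b)\sigma(z)].\tag{1}$$

## 4 METHODOLOGY

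We state the guarantee first and then build the estimator. Proofs for this section appear in Appendix A.

### 4.1 UNBIASED INCOMPATIBILITY GRADIENTS

**Theorem 1.** *Suppose $|\sigma(z)|\le G$ for all $z$. For every real $N\ge1$, the estimator $\widehat g_N$ in (3) draws $N$ samples from $\mu_\theta$ in expectation. It accesses the candidate only through these samples and their scores, and it satisfies*
$$\mathbb E\,\widehat g_N=\nabla_\theta\mathrm{Inc}_{\mathcal M}(\mu_\theta),\qquad \|\widehat g_N-\mathbb E\widehat g_N\|_2\le CG\left(\frac\Gamma{\sqrt N}+\Lambda(N)\right).$$
*If the score is replaced by any vector-valued function $\sigma$ bounded by $G$, the mean is $\mathbb E[(l-b)\sigma]$ and the same bound holds.*

**Corollary 2.** *For every logit-parameterized BN and every $\theta$, the bound holds with $G=1$ for each coordinate and with $G=\sqrt{2|\mathcal Z|}$ for the whole gradient. Thus*
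$$N=O\Big(1+\Gamma^2\varepsilon^{-2}+\varepsilon^{-1}\sum_a\beta_a\kappa_a\Big)$$
*expected samples give zero bias and standard deviation at most $\varepsilon$ in every coordinate. The same budget suffices for the value $\mathrm{Inc}_{\mathcal M}(\mu_\theta)$.*

For example, take one arc $\emptyset\to T$ with a uniform belief and $\beta=1$, and set $\sigma\equiv1$. Then $\Gamma=\log K$ and $\mathbb E[l-b]=-H(T)$. We obtain an unbiased entropy estimator with the minimax rate quoted in Section 2. To our knowledge, even this case is new.

### 4.2 THE ESTIMATOR

A *batch of intensity $n$* consists of a $\mathrm{Poisson}(n)$ number of independent samples from $\mu_\theta$. For a sample $z$ in a batch, let $\hat c(z_U)$ count the samples that agree with $z$ on $U$, including $z$ itself.

**Corrected harmonic weights.** The plug-in method uses $\log(\hat c(z_{U_a})/\hat c(z_{S_a}))$. We replace it with a modified harmonic sum. Define
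$$L_a=\tfrac18\log K_a,\qquad q_{a,j}=\frac{2(-L_a)^j}{(j+2)!}.$$
For a batch $\mathcal D$ of intensity $n$, set
$$\widehat l(z)=\phi(z)-\sum_a\beta_a\sum_{j=\hat c(z_{U_a})}^{\hat c(z_{S_a})-1}\frac{1-q_{a,j}}j,\qquad Y_n(\mathcal D)=\frac1n\sum_{z\in\mathcal D}(\widehat l(z)-b)\sigma(z).\tag{2}$$

The key fact is that $Y_n$ is close to a linear statistic, however small the candidate's probabilities are. That statistic, used only in the analysis, is
$$I_n(\mathcal D)=\frac1n\sum_{z\in\mathcal D}\psi(z),\qquad \psi=(l-b)\sigma+\sum_a\beta_a\big(\mathbb E[\sigma\mid z_{U_a}]-\mathbb E[\sigma\mid z_{S_a}]\big).$$
Write $\omega(x)=\min\{x,x^{1/3}\}$ and $\Omega(n)=\sum_a\beta_a\,\omega(\kappa_a/n)$.

**Lemma 1** (Uniform linearization)**.** *For every $n\ge1/2$, we have $\|Y_n-I_n\|_2\le CG\,\Omega(n)$.*

**Removing the remaining bias.** Let $n_j=2^{j-1}N$ for $j\ge0$. For $j\ge1$, take independent batches $\mathcal D',\mathcal D''$ of intensity $n_{j-1}$ and form the antithetic difference
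$$\Delta_j=Y_{n_j}(\mathcal D'\uplus\mathcal D'')-\tfrac12\big(Y_{n_{j-1}}(\mathcal D')+Y_{n_{j-1}}(\mathcal D'')\big).$$
Put $Z=\sum_{j\ge1}2^{j/2}\Omega(n_j)$ and $\pi_j=2^{-j/2}\Omega(n_j)/Z$. Then $\sum_{j\ge1}2^j\pi_j=1$. Independently of all batches, choose $J=j\ge1$ with probability $\pi_j$, and $J=0$ otherwise. Output
$$\widehat g_N=Y_{n_0}+\sum_{j\ge1}\mathbf 1_{J=j}\frac{\Delta_j}{\pi_j},\tag{3}$$
drawing only the batches that are needed.

**Implementation.** One array of prefix sums per arc, no longer than the batch, evaluates all inner sums in (2). The probabilities $\pi_j$ are computed once, and their tail is exactly geometric. The expected arithmetic per gradient is therefore of the same order as for the plug-in estimator with $N$ samples.

## 5 RESULTS

### 5.1 A LOWER BOUND FOR EVERY PDG

A method such as Rao–Blackwellization reads the network's tables as well as sampling from it. Our lower bound allows this.

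**Definition 2.** A *probe* of a logit-parameterized BN selects a full assignment $z$, either by forward sampling or by naming it. It returns $z$ and, for every variable, the row of logits indexed by its parents' values in $z$.

An algorithm is given $\mathcal M$, the BN's graph and the index of one logit. It must estimate the corresponding partial derivative of incompatibility. It may be randomized and adaptive, and it makes at most $N$ probes in expectation on each network. Let $\mathcal R(N)$ be the infimum over algorithms of the worst-case root-mean-square error, over all logit-parameterized BNs whose variables include $\mathcal X$. Define $\mathcal R^{\rm unb}(N)$ likewise for algorithms that are unbiased on every such network.

Let $D$ be the number of intervals $[2^i,2^{i+1})$ that contain some $K_a$. Always $D\le\log_2\max_aK_a$. If all variables have the same cardinality, $D$ is at most the number of distinct arc sizes $|U_a|$.

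**Theorem 3.** *For every PDG and every $N\ge1$,*
$$c\left(\frac\Gamma{\sqrt N}+\frac{\Lambda(N)}D\right)\le\mathcal R^{\rm unb}(N)\le C\left(\frac\Gamma{\sqrt N}+\Lambda(N)\right).$$
*If $N\ge\max_a\kappa_a$, the same bounds hold for $\mathcal R(N)$.*

For bounded $D$, this determines the optimal unbiased error at every budget. Appendix B contains the proof. In the networks used there, the variables of $\mathcal X$ have no children. The Rao–Blackwellized estimator of Anonymous (2027) then uses one probe per sample, so the bound on $\mathcal R(N)$ applies to it.

### 5.2 COMPARISON WITH THE PLUG-IN ESTIMATOR

The plug-in estimator averages $l(z)\sigma(z)$ over $N$ samples, with empirical conditionals substituted into $l$. No sharper analysis of it can give the rate of Theorem 1.

**Lemma 2.** *Consider one arc $\emptyset\to T$ with $\beta=1$ and a uniform belief on $K\ge6$ values. For each integer $N\ge K$, some two-variable BN makes a coordinate of the plug-in gradient have bias at least $(K-5)/(12N)$.*

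At $N=K$ this bias stays bounded away from zero. Our estimator has zero bias and standard deviation $O(1/\log K)$.

### 5.3 STOCHASTIC GRADIENT DESCENT

**Corollary 4.** *Fix a logit-parameterized BN, a budget $N\ge1$ and a number of steps $\tau$. Set $V=|\mathcal Z|(\Gamma/\sqrt N+\Lambda(N))^2$ and $\alpha=\min\{c/\Gamma,(V\tau)^{-1/2}\}$, with $c$ small enough. From any $\theta_0$, the iteration $\theta_{i+1}=\theta_i-\alpha\widehat g_N(\theta_i)$ with fresh samples satisfies*
$$\frac1\tau\sum_{i<\tau}\mathbb E\,\big|\nabla_\theta\mathrm{Inc}_{\mathcal M}(\mu_{\theta_i})\big|^2\le C\left(\frac{\Gamma^2}\tau+\Gamma\sqrt{\frac V\tau}\right).$$

No clipping, regularizer or bound on the logits is required. Lemma 2 and Corollary 4 are proved in Appendix C.

## 6 CONCLUSION

Forward samples suffice to estimate the incompatibility gradient without bias, uniformly over the candidate, and at the optimal rate when $D$ is bounded. Several limitations remain. The factor $D$ in Theorem 3 is unresolved. The lower bound counts probes and uses two auxiliary variables, one with a large domain, so it does not constrain networks small enough to read in full. The estimator's sample count has mean $N$ but infinite variance. Corollary 4 concerns stationarity and does not imply global optimality. We have not optimized constants or run experiments.

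## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Approximating inconsistency at scale in probabilistic dependency graphs. Submitted to ICLR, 2027.

J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

T. Goda, T. Hironaka, W. Kitade, and A. Foster. Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs. *SIAM J. Sci. Comput.*, 2022.

P. Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.

Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu. Entropy rate estimation for Markov chains with large state space. arXiv:1802.07889, 2018.

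Y. Hao and A. Orlitsky. Data amplification: Instance-optimal property estimation. arXiv:1903.01432, 2019.

Y. Hao, A. Orlitsky, A. T. Suresh, and Y. Wu. Data amplification: A unified and competitive approach to property estimation. *NeurIPS*, 2018.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.

S. Montgomery-Smith and T. Schürmann. Unbiased estimators for entropy and class number. arXiv:1410.5002, 2014.

NIST. *Digital Library of Mathematical Functions* (DLMF), §10.14.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

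O. Richardson and J. Y. Halpern. Probabilistic dependency graphs. *AAAI*, 2021.

O. E. Richardson, J. Y. Halpern, and C. De Sa. Inference for probabilistic dependency graphs. *UAI*, 2023.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLOS Comput. Biol.*, 2020.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A GRADIENT AND ESTIMATOR DETAILS

For a distribution $r$ on $d\ge2$ points, the points with $\log(1/r_t)>\log d+x$ have total mass at most $e^{-x}$. Integrating this tail gives
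$$\sum_tr_t\big(1+\log(1/r_t)\big)^4\le C\log^4d.\tag{4}$$
Applying (4) to each conditional of $\mu_\theta$ and using Minkowski's inequality gives
$$\|l-b\|_4\le C\Gamma.\tag{5}$$

### A.1 THE CORRECTED HARMONIC WEIGHTS

Fix $L>0$ and put $q_j=2(-L)^j/(j+2)!$, so that $q_0=1$. With $\gamma$ denoting Euler's constant, define
$$w(m)=\sum_{j=1}^m\frac1j-\gamma+\sum_{j>m}\frac{q_j}j\qquad(m\ge0).$$
Then $w(m)-w(m-1)=(1-q_m)/m$.

**Lemma 3.** *For $m\ge0$ and $M\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$,*
$$|w(m)-\log(m+1)|\le\frac{e^L}{m+1},\qquad |\mathbb E\,w(M)-\log\lambda|\le3\log\Big(1+\frac1{L\lambda}\Big).$$

*Proof.* The quantity $\sum_{j\le m}1/j-\gamma$ is within $1/(m+1)$ of $\log(m+1)$. Also $\sum_{j\ge1}|q_j|\le e^L-1$. These facts give the first bound.

Let $Q(\lambda)=\mathbb E\,q_M$. The power series of the Bessel function $J_2$ gives
$$Q(\lambda)=e^{-\lambda}\sum_{j\ge0}\frac{2(-L\lambda)^j}{j!\,(j+2)!}=e^{-\lambda}\,\frac{2J_2(2\sqrt{L\lambda})}{L\lambda}.$$
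For real $x$ we have $|J_2(x)|\le\min\{1,x^2/8\}$ (DLMF, §10.14). Hence
$$|Q(\lambda)|\le\min\Big\{1,\frac2{L\lambda}\Big\}\le\frac3{1+L\lambda}.$$
Let $F(\lambda)=\mathbb E\,w(M)$. Differentiating the Poisson series and using $q_0=1$,
$$F'(\lambda)=\mathbb E\,\frac{1-q_{M+1}}{M+1}=\frac{1-Q(\lambda)}\lambda.$$
Since $\mathbb E(M+1)^{-1}\le1/\lambda$, Jensen's inequality gives $\log\lambda\le\mathbb E\log(M+1)\le\log(\lambda+1)$. With the first bound, this shows that $F(\lambda)-\log\lambda\to0$ as $\lambda\to\infty$. Therefore
$$|F(\lambda)-\log\lambda|=\left|\int_\lambda^\infty\frac{Q(x)}x\,dx\right|\le\int_\lambda^\infty\frac{3\,dx}{x(1+Lx)}=3\log\Big(1+\frac1{L\lambda}\Big).\qquad\square$$

### A.2 PROOF OF LEMMA 1

Fix an arc and write $K,\kappa,L$ for $K_a,\kappa_a,L_a$. Let $U$ be $U_a$ or $S_a$, so that $|\mathcal VU|\le K$. For $u\in\mathcal VU$, let $M$ be the number of samples with $z_U=u$, and let $\Sigma$ be the sum of $\sigma$ over them. Put $p_u=\mu_\theta(u)$, $\lambda=np_u$ and $\bar\sigma=\mathbb E[\sigma\mid z_U=u]$. Define
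$$r_u=\Sigma\,\big(w(M-1)-\log\lambda\big)-\bar\sigma\,(M-\lambda),\qquad R_{a,U}=\frac1n\sum_ur_u,$$
where the first term of $r_u$ is zero if $M=0$. By Poisson splitting, the $r_u$ are independent.

The inner sum in (2) equals $w(\hat c(z_{S_a})-1)-w(\hat c(z_{U_a})-1)$. In $R_{a,U_a}-R_{a,S_a}$, the terms containing $\log n$ cancel. So do the terms $\sum_u\bar\sigma\lambda=n\mathbb E\sigma$. Consequently
$$Y_n-I_n=\sum_a\beta_a\,(R_{a,U_a}-R_{a,S_a}).$$
It suffices to prove $\|R_{a,U}\|_2\le CG\,\omega(\kappa/n)$.

**Mean.** The identity $\mathbb E[Mf(M-1)]=\lambda\,\mathbb Ef(M)$ gives $\mathbb Er_u=\bar\sigma\lambda\,(F(\lambda)-\log\lambda)$. By Lemma 3 and Jensen's inequality,
$$|\mathbb ER_{a,U}|\le3G\sum_up_u\log\Big(1+\frac1{Lnp_u}\Big)\le3G\log\Big(1+\frac{8\kappa}n\Big)\le CG\,\omega(\kappa/n).$$

**Variance.** Decompose
$$r_u=\Sigma\,\big(w(M-1)-\log M\big)+(\Sigma-M\bar\sigma)\log\frac M\lambda+\bar\sigma\Big(M\log\frac M\lambda-M+\lambda\Big),$$
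with the first two terms zero if $M=0$. By Lemma 3, the first term has norm at most $Ge^L\mathbf 1_{M\ge1}$. Given $M$, the second has mean square at most $G^2M\log^2(M/\lambda)$.

Suppose $\lambda\ge1$. For $x\ge0$ we have $x\log^2x\le(x-1)^2$ and $0\le x\log x-x+1\le(x-1)^2$. The second term thus has mean square at most $G^2\,\mathbb E(M-\lambda)^2/\lambda=G^2$. The third has mean square at most $G^2\,\mathbb E(M-\lambda)^4/\lambda^2\le4G^2$.

Suppose $\lambda<1$. On $\{M\ge1\}$ we have $0\le\log(M/\lambda)\le M\log(e/\lambda)$. Also $\mathbb EM^4\le15\lambda$. The last two terms therefore have mean square at most $CG^2\lambda\log^2(e/\lambda)\le CG^2\lambda^{3/4}$.

In both cases $\mathbb E|r_u|^2\le CG^2e^{2L}\min\{1,\lambda^{3/4}\}$. Now $e^{2L}=K^{1/4}$, and $\sum_u(np_u)^{3/4}\le K^{1/4}n^{3/4}$ by Hölder's inequality. Independence gives
$$\|R_{a,U}-\mathbb ER_{a,U}\|_2\le CG\min\{K^{5/8}n^{-1},\;K^{1/4}n^{-5/8}\}.$$
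This is at most $CG\,\omega(\kappa/n)$, because $K^{5/8}\le C\kappa$, $K^{1/4}\le C\kappa^{1/3}$ and $n\ge1/2$. $\square$

### A.3 PROOFS OF THEOREM 1 AND COROLLARY 2

We first bound $Z$. With $\rho=\kappa_a/N$, arc $a$ contributes $\beta_a\sum_{j\ge1}2^{j/2}\omega(2^{1-j}\rho)$. The sum is at most $C\rho$, since $\omega(x)\le x$. If $\rho\ge1$, it is also at most
$$C\sum_{2^j\le\rho}2^{j/6}\rho^{1/3}+C\sum_{2^j>\rho}2^{-j/2}\rho\le C\sqrt\rho.$$
Thus $Z\le C\Lambda(N)$. Similarly, $\Omega(n_0)\le2\Lambda(N)$.

The expected number of samples is $n_0+\sum_{j\ge1}\pi_jn_j=N/2+N/2=N$.

The linear statistics cancel exactly in $\Delta_j$. Lemma 1 and $\Omega(n_{j-1})\le2\Omega(n_j)$ therefore give $\|\Delta_j\|_2\le CG\,\Omega(n_j)$. The correction term in (3) has second moment
$$\sum_{j\ge1}\frac{\|\Delta_j\|_2^2}{\pi_j}\le CG^2Z^2\le CG^2\Lambda(N)^2.$$
In particular it is integrable, and its expectation telescopes. Since $\Omega(n_j)\to0$, Lemma 1 gives
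$$\mathbb E\widehat g_N=\mathbb EY_{n_0}+\sum_{j\ge1}\big(\mathbb EY_{n_j}-\mathbb EY_{n_{j-1}}\big)=\mathbb E\psi=\mathbb E[(l-b)\sigma].$$
When $\sigma$ is the score, this is the gradient by (1).

By (5), $\|\psi\|_2\le CG\Gamma$. The variance formula for a compound Poisson sum gives $\|I_{n_0}-\mathbb E\psi\|_2=\|\psi\|_2/\sqrt{n_0}$. Adding the bounds for $Y_{n_0}-I_{n_0}$ and for the correction proves Theorem 1.

For Corollary 2, note that the score of a BN has one nonzero row per variable. That row is a unit coordinate vector minus a probability vector. Its entries lie in $[-1,1]$ and its norm is at most $\sqrt2$. The estimator is linear in $\sigma$, so Theorem 1 applies to each coordinate separately. For the value, take $\sigma\equiv1$ and add $b$. $\square$

## B LOWER-BOUND DETAILS

The upper bound in Theorem 3 follows from Corollary 2, since a probe reveals the score of its sample. For the lower bound, fix $N\ge1$ and any $\varepsilon>\mathcal R(N)$, and put $n=\lceil100N\rceil$.

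We use the standard inequality $\mathrm{TV}(P,P')\le\sqrt{1-\mathrm{aff}(P,P')^2}$. The affinity $\mathrm{aff}(P,P')=\sum\sqrt{PP'}$ multiplies over independent samples.

### B.1 FROM PROBES TO SAMPLES

Let $z^\circ\in\mathcal{VX}$ maximize $\phi$. For a distribution $p$ on $\mathcal{VX}$, put $\mu^p=\frac12(p+\delta_{z^\circ})$. With $l$ computed from $\mu^p$, define
$$\mathcal J(p)=\mathrm{Inc}_{\mathcal M}(\mu^p)-l(z^\circ)=\tfrac12\,\mathbb E_{z\sim p}[l(z)-l(z^\circ)].$$

**Lemma 4.** *There is a procedure that, from $n$ independent samples of any $p$, estimates $\mathcal J(p)$ within $22\varepsilon$ with probability at least $0.97$.*

*Proof.* Draw $y_1,\dots,y_m$ independently from $p$. Build a BN with uniform roots $R\in\{0,1\}$ and $W\in\{1,\dots,m\}$, in which each $X\in\mathcal X$ has parents $R$ and $W$. Each row of $X$ has one logit equal to $\ell$ and the others zero. The favored value is $z^\circ_X$ when $R=0$, and $(y_W)_X$ when $R=1$.

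Let $p_0,p_1$ be the laws of $\mathcal X$ given $R=0,1$. By (1), the derivative in the logit of $R=1$ is
$$\tfrac14\sum_z\big(p_1(z)-p_0(z)\big)\,l(z).\tag{6}$$
This is a fixed linear combination of linear terms and of terms $(p_1(u)-p_0(u))\log\frac{p_0(u)+p_1(u)}2$. It therefore extends to a uniformly continuous function on all pairs of distributions. Its value at $(p_0,p_1)=(\delta_{z^\circ},p)$ is $\mathcal J(p)/2$. So for large $m$ and $\ell$, chosen independently of $p$, the derivative is within $\varepsilon$ of $\mathcal J(p)/2$ with probability at least $0.99$.

Run an algorithm with worst-case error below $\varepsilon$ on this network. By Markov's inequality, it errs by more than $10\varepsilon$ with probability at most $0.01$. It makes more than $n$ probes with probability at most $0.01$. Each probe involves at most one $y_w$, which can be drawn when first needed. Hence $n$ samples simulate the first $n$ probes. Return twice the algorithm's answer, or zero if it asks for more probes. $\square$

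### B.2 THE TERM $\Gamma/\sqrt N$

We have $\mathcal J(\delta_{z^\circ})=0$. We claim that some $p$ has $|\mathcal J(p)|\ge\Gamma/10$. Write
$$-2\mathcal J(p)=\phi(z^\circ)-\mathbb E_p\phi+\sum_a\beta_a\,\mathbb E_{z\sim p}\log\frac{\mu^p(z^\circ_{T_a}\mid z^\circ_{S_a})}{\mu^p(z_{T_a}\mid z_{S_a})}.$$
If $p$ is a point mass, every ratio equals one. A point mass at a minimizer of $\phi$ thus gives $|\mathcal J|=\frac12(\max\phi-\min\phi)$.

If $p$ is uniform, the ratio for arc $a$ takes three values:

- $1$, when $z$ and $z^\circ$ agree on $U_a$;
- $K_a+1$, when they agree on $S_a$ but not on $T_a$;
- $(K_a+1)/(k_a+1)$, when they disagree on $S_a$.

The last two are at least $(d_a+1)/2\ge\sqrt{d_a}$, and the first has probability at most $1/2$. Hence $|\mathcal J|\ge\frac18\sum_a\beta_a\log d_a$. One of these two choices proves the claim.

For that $p$, let $p_t=\cos^2(t)\,\delta_{z^\circ}+\sin^2(t)\,p$ for $0\le t\le\pi/2$. By Cauchy–Schwarz, $\mathrm{aff}(p_t,p_{t'})\ge\cos(t-t')$. Hence $\mathrm{TV}(p_t^{\otimes n},p_{t'}^{\otimes n})\le\sqrt n\,|t-t'|$.

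Divide $[0,\pi/2]$ into $\lceil4\sqrt n\rceil$ equal steps. Across each step this distance is at most $\pi/8$. If $\mathcal J$ changed by more than $44\varepsilon$ across a step, Lemma 4 would force a distance of at least $0.94$. So $\Gamma/10\le44\varepsilon\lceil4\sqrt n\rceil$, which gives
$$\Gamma/\sqrt N\le C\varepsilon.\tag{7}$$

### B.3 AN ALTERNATING SEQUENCE

Let $A(\zeta)=\big(\sin(\zeta/8)/(\zeta/8)\big)^8$. This function is entire and nonnegative on the real line, and it satisfies
$$|A(x+iy)|\le Ce^{|y|}(1+|x|)^{-8}.$$
It is the characteristic function of a sum $\Theta$ of eight independent uniform variables on $[-1/8,1/8]$.

**Lemma 5.** *With $j$ ranging over $\mathbb Z$:*

1. $\sum_j(-1)^jA(j)=\sum_j(-1)^jA(j)j^2=0$.
2. $\vartheta(t):=\sum_j(-1)^jA(j)e^{-tj^2}>0$ *for all $t>0$.*
3. *For $0<\alpha\le1/2$,*
$$\sum_{r\ge0}\left|\sum_j(-1)^jA(j)\,e^{-\alpha j^2}\frac{(\alpha j^2)^r}{r!}\right|\le Ce^{-1/(2\alpha)}.$$

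*Proof.* Let $f$ be entire and $O(|\zeta|^{-2})$ at infinity in each horizontal strip. For $y\ge1$, the residue theorem for $f(\zeta)/\sin\pi\zeta$ gives
$$\Big|\sum_j(-1)^jf(j)\Big|\le Ce^{-\pi y}\int_{\mathbb R}\big(|f(x+iy)|+|f(x-iy)|\big)\,dx.\tag{8}$$
Here we used $|\sin\pi(x\pm iy)|\ge\sinh\pi y$, and sent the vertical sides to infinity through half-integers.

For $f=A$ and $f=\zeta^2A$, the right side is at most $C(1+y^2)e^{-(\pi-1)y}$. Letting $y\to\infty$ proves part 1.

For part 3, observe that on the lines $\operatorname{Im}\zeta=\pm y$,
$$\sum_{r\ge0}\left|e^{-\alpha\zeta^2}\frac{(\alpha\zeta^2)^r}{r!}\right|=e^{\alpha(|\zeta|^2-\operatorname{Re}\zeta^2)}=e^{2\alpha y^2}.$$
Summing (8) over $r$ gives the bound $Ce^{-2y+2\alpha y^2}$. Take $y=1/(2\alpha)$.

Part 2 follows from Poisson summation:
$$\vartheta(t)=\mathbb E\sum_je^{ij(\pi+\Theta)-tj^2}=\sqrt{\pi/t}\;\mathbb E\sum_{r\in\mathbb Z}e^{-(\pi+\Theta+2\pi r)^2/(4t)}>0.\qquad\square$$

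### B.4 THE TABLE-SIZE TERM

Fix $K\ge2$. Put $\kappa=K/\log K$ and $B_K=\sum_{a:\,K\le K_a<2K}\beta_a$. We prove that
$$\mathcal R(N)\ge cB_K\,\kappa/N\qquad\text{whenever }N\ge\kappa.\tag{9}$$

**Two priors.** Let $h=\delta/(n\log K)$, where $\delta>0$ is a small absolute constant. Then $Kh\le\delta$ and $nh\le2\delta$. For $e\in\{0,1\}$, define the finite measure
$$\nu_e=K\sum_{j\in\mathbb Z\setminus\{0\},\ j\equiv e\ (\mathrm{mod}\ 2)}A(j)\,\delta_{hj^2}.$$
Under hypothesis $e$, let $\{(x_i,z_i)\}$ be a Poisson process with intensity $\nu_e\otimes\mathrm{Uniform}(\mathcal{VX})$. Put $\xi=\sum_ix_i\delta_{z_i}$.

Write $m_r=\int x^r\,d\nu_e$. By Lemma 5(1), $m_1$ is the same under both hypotheses. The decay of $A$ gives $m_r\le CKh^r$ for $r=1,2,3$. Hence
$$m_1\le C\delta,\qquad m_2\le C\delta^2/n,\qquad m_3\le C\delta^3/n^2.\tag{10}$$
For any function $f$, the statistic $\sum_z\xi(z)f(z)$ has the same mean under both hypotheses. Its variance is at most $m_2\max|f|^2$.

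For small $\delta$ we have $m_1\le1/400$, so the event $\mathcal E=\{|\xi|\le1/4\}$ has probability at least $0.99$. On $\mathcal E$, set
$$p=2\xi+(1-2|\xi|)\delta_{z^\circ},\qquad\text{so that}\qquad\mu^p=\xi+(1-|\xi|)\delta_{z^\circ}.$$
Off $\mathcal E$, set $p=\delta_{z^\circ}$.

**The hypotheses are hard to distinguish.** Observe a multiset of $\mathrm{Poisson}(2n)$ samples from $p$. On $\mathcal E$, it consists of $\mathrm{Poisson}(4nx_i)$ copies of each $z_i$, together with $\mathrm{Poisson}(2n(1-2|\xi|))$ further copies of $z^\circ$.

Define an idealized experiment that uses this description whether or not $\mathcal E$ holds, with the last mean replaced by $2n(1-2m_1)$. The affinity inequality gives $\mathrm{TV}(\mathrm{Poisson}(\lambda),\mathrm{Poisson}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|$. Under either hypothesis, the real and idealized experiments are therefore within total variation
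$$\Pr(\mathcal E^c)+2\sqrt n\;\mathbb E\big||\xi|-m_1\big|\le4m_1+2\sqrt{nm_2}\le C\delta.$$

In the idealized experiment, count the atoms that produce exactly $r$ copies, for each $r\ge1$. These counts are independent Poisson variables with means
$$\lambda_{e,r}=\int e^{-4nx}\frac{(4nx)^r}{r!}\,\nu_e(dx).$$
The atoms' locations are independent and uniform. Given the counts, the data thus have the same law under both hypotheses. By Lemma 5(3) with $\alpha=4nh$, the two idealized experiments are within total variation
$$\sum_{r\ge1}|\lambda_{0,r}-\lambda_{1,r}|\le CKe^{-1/(8nh)}=CK^{1-1/(8\delta)}.$$
Since $K\ge2$, we can fix an absolute $\delta$ for which the two real experiments are within total variation $0.1$.

**All arcs move in the same direction.** Let $\eta(y)=-y\log y$. For a nonnegative measure $\chi$ on $\mathcal{VX}$, define
$$H_a(\chi)=\sum_{u\in\mathcal VU_a}\eta(\chi(u))-\sum_{s\in\mathcal VS_a}\eta(\chi(s)).$$
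For a probability measure this is the conditional entropy of $T_a$ given $S_a$. We evaluate it at $\tilde\xi=\xi+\delta_{z^\circ}$.

Let $\Phi_e(t)=\int(1-e^{-tx})\,\nu_e(dx)$. By parts 1 and 2 of Lemma 5,
$$\Phi_1(t)-\Phi_0(t)=K\vartheta(th)>0.$$
Partition $\mathcal{VX}$ into $k$ cells of equal size. Exactly one cell contains $z^\circ$, so
$$\sum_{\text{cells }u}\mathbb E_e\,e^{-t\tilde\xi(u)}=(k-1+e^{-t})\,e^{-\Phi_e(t)/k}.$$
Next, $y\log y-y=\int_0^\infty(e^{-ty}-1+tye^{-t})\,t^{-2}\,dt$ for $y\ge0$. For nonnegative square-integrable $X_0,X_1$ with equal means, Fubini's theorem gives
$$\mathbb E\eta(X_1)-\mathbb E\eta(X_0)=\int_0^\infty\big(\mathbb Ee^{-tX_0}-\mathbb Ee^{-tX_1}\big)\frac{dt}{t^2}.$$
Apply this to each cell of $U_a$ and of $S_a$. We find that $\mathbb E_1H_a(\tilde\xi)-\mathbb E_0H_a(\tilde\xi)$ equals
$$\int_0^\infty\frac{dt}{t^2}\int_{\Phi_0(t)}^{\Phi_1(t)}\left[\Big(1-\frac{1-e^{-t}}{K_a}\Big)e^{-v/K_a}-\Big(1-\frac{1-e^{-t}}{k_a}\Big)e^{-v/k_a}\right]dv.$$
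Since $1\le k_a\le K_a/2$, the bracket is at least $\frac12(e^{-v/K_a}-e^{-2v/K_a})\ge0$. The difference is therefore nonnegative for every arc.

Now suppose $K\le K_a<2K$, and restrict the integral to $1\le th\le2$. The ratios $\Phi_e(t)/K$ are fixed positive continuous functions of $th$. So $v/K_a$ stays in a fixed compact subset of $(0,\infty)$, and $\Phi_1-\Phi_0\ge cK$. The difference is then at least $cKh$. Summing over all arcs,
$$\sum_a\beta_a\big(\mathbb E_1H_a(\tilde\xi)-\mathbb E_0H_a(\tilde\xi)\big)\ge cB_KKh.\tag{11}$$

**Concentration.** For a square-integrable function $\Psi$ of a Poisson process $\Pi$, the Poincaré inequality and the Mecke equation (Last & Penrose, 2017, Theorems 18.7 and 4.1) give
$$\operatorname{Var}\Psi\le\mathbb E\sum_{y\in\Pi}\big(\Psi(\Pi)-\Psi(\Pi-\delta_y)\big)^2.$$
This applies to $H_a(\tilde\xi)$, which lies between $0$ and $(1+|\xi|)\log d_a$. Deleting an atom of mass $x_i$ in the cell $(s,t)$ lowers $H_a(\tilde\xi)$ by
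$$\int_0^{x_i}\log\frac{\tilde\xi(s)-y}{\tilde\xi(s,t)-y}\,dy\in[0,\,x_if_i],\qquad f_i=1+\log\frac{\tilde\xi(s)}{\tilde\xi(s,t)}.$$
The upper bound uses $\tilde\xi(s,t)-y\ge\tilde\xi(s,t)(1-y/x_i)$. By (4), $\sum_ix_if_i^4\le C(1+|\xi|)\log^4d_a$. Cauchy–Schwarz and (10) now give
$$\operatorname{Var}H_a(\tilde\xi)\le\Big(\mathbb E\sum_ix_i^3\Big)^{1/2}\Big(\mathbb E\sum_ix_if_i^4\Big)^{1/2}\le\frac{C\log^2d_a}n.\tag{12}$$

On $\mathcal E$, the measures $\mu^p$ and $\tilde\xi$ differ only at $z^\circ$. Hence, on $\mathcal E$,
$$\mathcal J(p)=\sum_z\xi(z)\big(\phi(z)-\phi(z^\circ)\big)-\sum_a\beta_a\Big[H_a(\tilde\xi)+g\big(\xi(z^\circ_{U_a}),|\xi|\big)-g\big(\xi(z^\circ_{S_a}),|\xi|\big)\Big],$$
where $g(x,y)=\eta(1+x-y)-\eta(1+x)+\log(1+x-y)$. This function is $C$-Lipschitz on $[0,1/4]^2$.

Let $\mathcal J_e$ be the number obtained by replacing each $H_a(\tilde\xi)$, and each linear statistic of $\xi$, by its mean under hypothesis $e$. The linear statistics have equal means under both hypotheses, so (11) gives
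$$\mathcal J_0-\mathcal J_1\ge cB_KKh.$$
By (10), (12) and Minkowski's inequality, under hypothesis $e$,
$$\|(\mathcal J(p)-\mathcal J_e)\mathbf 1_{\mathcal E}\|_2\le C\Gamma/\sqrt n.$$

**Testing.** Put the observed samples in random order and apply Lemma 4 to the first $n$. Fewer than $n$ are available with probability at most $e^{-n/4}<0.01$. Adding the failure probabilities of Lemma 4, of $\mathcal E$ and of Chebyshev's inequality, the output is within $22\varepsilon+C\Gamma/\sqrt n$ of $\mathcal J_e$ with probability at least $0.94$ under hypothesis $e$.

The two experiments are within total variation $0.1$, so these two intervals must intersect. Using (7),
$$cB_KKh\le44\varepsilon+C\Gamma/\sqrt n\le C\varepsilon.$$
Since $Kh=\delta\kappa/n$, letting $\varepsilon\downarrow\mathcal R(N)$ proves (9).

### B.5 PROOF OF THEOREM 3

Suppose $N<\kappa$, and take an unbiased algorithm with budget $N$ and worst-case error $v$. Average $r=\lceil\kappa/N\rceil$ independent runs. The budget becomes $rN\in[\kappa,2\kappa]$ and the error becomes $v/\sqrt r$. By (9), $v\ge cB_K\sqrt{\kappa/N}$. Together with (9), this gives, for all $N\ge1$,
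$$\mathcal R^{\rm unb}(N)\ge cB_K\min\{\kappa/N,\sqrt{\kappa/N}\}.$$
Choose the dyadic interval $[K,2K)$ whose arcs contribute most to $\Lambda(N)$. They contribute at least $\Lambda(N)/D$, and each has $\kappa_a\le2\kappa$. Thus $\mathcal R^{\rm unb}(N)\ge c\Lambda(N)/D$.

If $N\ge\max_a\kappa_a$, apply (9) with $K$ equal to the smallest table size in that interval. This gives $\mathcal R(N)\ge c\Lambda(N)/D$. Finally, (7) gives $\mathcal R^{\rm unb}(N)\ge\mathcal R(N)\ge c\Gamma/\sqrt N$. $\square$

## C PLUG-IN BIAS AND DESCENT

### C.1 PROOF OF LEMMA 2

Use the network $R\to T$ with $R$ a fair bit, and the logit of $R=1$. Consider the limit in which $T=t^\circ$ given $R=0$, while $T$ is uniform on the other $K-1$ values given $R=1$. With empirical frequencies $\hat p_t$, the plug-in coordinate is
$$\tfrac12\sum_{t\ne t^\circ}\hat p_t\log(K\hat p_t)-\tfrac12\,\hat p_{t^\circ}\log(K\hat p_{t^\circ}).$$
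The limit of the derivative is the same expression in the true probabilities.

For a cell of probability $p$, let $\epsilon(p)=\mathbb E[\hat p\log\hat p]-p\log p$. The inequality $x\log x-x+1\le(x-1)^2$ gives $\epsilon(1/2)\le1/(2N)$. The fourth derivative of $x\log x$ is positive, so its cubic Taylor polynomial is a lower bound. For $p=1/(2K-2)$ we have $Np\ge1/2$, and hence
$$\epsilon(p)\ge\frac{1-p}{2N}-\frac{(1-p)(1-2p)}{6pN^2}\ge\frac{1-p}{6N}.$$
The limiting bias is therefore at least $(K-9/2)/(12N)$. The estimator's mean is a polynomial in the joint distribution, and the derivative (6) is continuous. Sufficiently large finite logits thus give bias at least $(K-5)/(12N)$. $\square$

### C.2 PROOF OF COROLLARY 4

Let $f(\theta)=\mathrm{Inc}_{\mathcal M}(\mu_\theta)$. For a unit vector $v$, put $s=v^\top\sigma$. Differentiate (1) and use $\nabla_\theta\log\mu_\theta(z_U)=\mathbb E[\sigma\mid z_U]$ to obtain
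$$v^\top\nabla^2f\,v=\mathbb E\big[(l-b)\big(s^2+v^\top(\nabla\sigma)v\big)\big]+\sum_a\beta_a\Big(\big\|\mathbb E[s\mid z_{U_a}]\big\|_2^2-\big\|\mathbb E[s\mid z_{S_a}]\big\|_2^2\Big).$$
In topological order, $s$ is a sum of martingale differences. The difference for variable $X$ is bounded by $\sqrt2\,|v_X|$, where $v_X$ is the block of $v$ belonging to $X$. Azuma's inequality gives $\|s\|_4\le C$.

The quantity $-v^\top(\nabla\sigma)v$ is a sum over variables $X$ of the variance of one row of $v_X$ under the corresponding softmax. It therefore lies in $[0,1]$. With (5), the Hessian of $f$ has operator norm at most $C\Gamma$ at every $\theta$.

The rest is the standard descent argument (Ghadimi & Lan, 2013). For $\alpha\le c/\Gamma$, Taylor's theorem and Corollary 2 give
$$\mathbb Ef(\theta_{i+1})\le\mathbb Ef(\theta_i)-\tfrac\alpha2\,\mathbb E|\nabla f(\theta_i)|^2+C\Gamma\alpha^2V.$$
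Sum over $i<\tau$. Since $f$ varies by at most $\Gamma$, the average expected squared gradient is at most $2\Gamma/(\alpha\tau)+C\Gamma\alpha V$. Substituting the chosen $\alpha$ completes the proof. $\square$
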